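# The Exact Limit on Minimizing the Projected Bellman Error with Smooth Nonlinear Approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-TD algorithms descend the projected Bellman error (PBE). On nonsingular linear problems they drive it to zero, but with nonlinear approximators they are guaranteed only a stationary point. We determine how much of the linear guarantee any algorithm can recover. We consider smooth approximators with $n$ weights whose derivatives, conditioning, and initial error are polynomially bounded, and we measure the PBE as a fraction of the Bellman error.

To every finite Markov decision process (MDP) with a positive state weighting we assign an explicit number $c<1$. Gradient descent on a quadratic form in the value error reaches the fraction $c$, up to a small additive error, in polynomially many steps. On $7n$ copies of the MDP, reaching any smaller fraction takes $2^{\Omega(n)}$ evaluations of the approximator in the worst case, and is PPAD-hard for rational MDPs. This holds even for approximators that represent the true value function exactly and are affine outside a ball.

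For one-step on-policy problems, the worst-case threshold is exactly the discount rate $\gamma$. With importance sampling ratios at most $\bar\rho$, it is $\min(1,\gamma\sqrt{\bar\rho})$. Residual gradient and Monte Carlo regression attain these worst-case thresholds, although neither aims at the PBE. Nonlinear gradient TD can stop at a fraction arbitrarily close to one.

**Keywords:** Temporal-difference learning, Nonlinear function approximation, Projected Bellman error, Residual gradient, Off-policy, Hardness of approximation

## 1. Issues in nonlinear policy evaluation

In a large Markov decision process (MDP) the value function of a policy must be approximated, and one must decide which approximation to seek. Temporal-difference (TD) methods seek a zero of the projected Bellman error (PBE). The article *Gradient-descent Algorithms for Approximate Policy Evaluation by Dynamic Programming and Temporal-difference Learning*, which we cite as GDA, develops algorithms that descend this error directly. Its summary table credits them both with convergence under nonlinear approximation and with convergence to zero PBE. The second property is what separates them from the residual-gradient method (Baird 1995).

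The two properties are established in different settings. Zero PBE is reached with linear approximators. With nonlinear ones the Bellman error is projected onto a tangent plane, and the algorithms reach a stationary point of the resulting objective (GDA, Section 7; Maei et al. 2009). In this article we ask how small the nonlinear PBE can be made by any efficient method.

The first issue is the unit of measurement. A projection never lengthens a vector, so the PBE is at most the Bellman error (BE). We therefore ask what fraction of the BE must be left in the tangent plane. A fraction of one is trivial, and a fraction of zero is a TD solution.

A second issue is which algorithms to allow. The divergence of one update rule does not exclude a better rule. Our lower bound covers all randomized algorithms, including those that know the MDP, use higher derivatives, and have unlimited memory.

The last issue is which approximators to allow. A nonlinear approximator may have no TD solution at all, and it would be unsatisfying if that were the only obstacle. Our hard approximators represent the true value function exactly. They are also affine outside a ball, where the expected TD update points inward, so divergence is not the obstacle either.

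Figure 1 summarizes the results. Its first row is the main one: there is a sharp threshold for each MDP, given by a formula. The other rows maximize that formula over familiar classes of problems. In the nonlinear worst case, the methods that GDA sets aside for missing the zero of the PBE turn out to be optimal for the PBE.

| Problems | Threshold | Attained by gradient descent on |
|---|---|---|
| Copies of one finite MDP | $c(L)$, Equation (3) | a quadratic form in the value error |
| On-policy, one-step | $\gamma$ | Bellman error or value error |
| On-policy, trace parameter $\lambda<1$ | $\gamma(1-\lambda)/(1-\gamma^2\lambda)$ | Bellman error or value error |
| Off-policy, $g=\gamma\sqrt{\bar\rho}<1$, $\lambda<1$ | $g(1-\lambda)/(1-g^2\lambda)$ | Bellman error or value error |
| Off-policy, $g\ge1$, $\lambda<1$ | $1$ | (trivial) |

*Figure 1: Thresholds for PBE/BE with the regular approximators of Section 2. Any larger fraction can be reached with polynomially many evaluations. Any smaller fraction requires exponentially many in the worst case.*

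## 2. Markov decision processes with smooth approximators

Let $\mathcal S$ be a finite state set with a positive probability weighting $d$. For real or complex functions on $\mathcal S$, define
$$\langle x,y\rangle\doteq\sum_s d(s)\overline{x(s)}y(s),\qquad \|x\|\doteq\sqrt{\langle x,x\rangle}.$$
Operator norms and adjoints (marked $*$) refer to this inner product. The Euclidean norm is written $|\cdot|$.

Let $P$ be the transition matrix of the target policy $\pi$, and let $v_\pi$ be its value function. The Bellman error of an approximation $v_\theta$, with weights $\theta\in\mathbb R^n$, is
$$\bar\delta_\theta=Le_\theta,\qquad e_\theta\doteq v_\pi-v_\theta.\tag{1}$$
For one-step methods $L=I-\gamma P$. With trace parameter $\lambda$,
$$L=(I-\gamma\lambda P)^{-1}(I-\gamma P).\tag{2}$$

Until Section 6 we use only that $I-L$ is a nonnegative matrix with spectral radius below one, and we call any such pair $(d,L)$ a *problem*. Action values and state-dependent traces are thus included. All eigenvalues of $L$ have positive real part. By the Perron–Frobenius theorem, $L$ has a real unit eigenvector with an eigenvalue $\ell\in(0,1]$. We call it the *Perron vector*.

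Let $\Phi_\theta$ be the Jacobian of $\theta\mapsto v_\theta$, and let $\Pi_\theta$ be the orthogonal projection onto its range. The expected TD update is $\Phi_\theta^*\bar\delta_\theta$. We write the three objectives without squares:
$$\mathrm{VE}(\theta)\doteq\|e_\theta\|,\qquad \mathrm{BE}(\theta)\doteq\|\bar\delta_\theta\|,\qquad \mathrm{PBE}(\theta)\doteq\|\Pi_\theta\bar\delta_\theta\|.$$

For $K\ge1$, an approximator is *$K$-regular* if

- it is three times continuously differentiable, and these three derivatives have operator norm at most $K$ everywhere;
- $\|\Phi_\theta\xi\|\ge|\xi|/K$ for all $\theta$ and $\xi$;
- $\mathrm{VE}(0)\le K$.

These are quantitative versions of the hypotheses of GDA's nonlinear convergence theorem. We call $\theta$ *$r$-accurate* if
$$\mathrm{PBE}(\theta)\le r\max\{1,\mathrm{BE}(\theta)\}.$$
This accepts either a small absolute error or a small relative one, which strengthens the lower bound. The upper bounds give the more demanding guarantee $\mathrm{PBE}\le r\,\mathrm{BE}+\varepsilon$.

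A *query* at $\theta$ returns $v_\theta$ and its derivatives at all states. The problem itself is known to the algorithm.

Regularity forces $n\le|\mathcal S|$, so the state set must grow with $n$. The *$k$-fold enlargement* of a problem has states $\mathcal S\times\{1,\dots,k\}$ and weighting $d(s)/k$, and the second component of the state never changes. After scaling by $\sqrt k$, its function space is the orthogonal sum of $k$ copies of the original one. The operator $L$ acts on each copy separately. We identify a pair of copies with the complex functions on $\mathcal S$, under the real inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. In Section 6 we connect the copies to obtain ergodic MDPs.

## 3. Objectives and the rotation index

Define the *rotation index* of a problem by
$$c(L)\doteq\max_{z\in\mathbb C^{\mathcal S},\,z\ne0}\frac{|\mathrm{Im}\langle z,Lz\rangle|}{\|z\|\,\|Lz\|}.\tag{3}$$
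It is less than one, because equality in the Cauchy–Schwarz inequality would give $L$ a purely imaginary eigenvalue. It is zero exactly when $L$ is self-adjoint. For one-step methods with $\gamma>0$, this means that $P$ is reversible with respect to $d$.

### 3.1 A circle of constant error

Fix a maximizer $z$ of (3) with $\|Lz\|=1$. Put $c\doteq c(L)$ and $\omega\doteq\mathrm{Im}\langle z,Lz\rangle/\|z\|^2$. Then
$$\|i\omega z\|=c,\qquad \mathrm{Re}\langle i\omega z,Lz\rangle=c^2.\tag{4}$$

On two copies of the problem, consider the one-weight approximator with $e_\theta=\exp(i\theta)z$. Its tangent direction is $i\exp(i\theta)z$, so $\mathrm{BE}=1$ and $\mathrm{PBE}=c$ at every $\theta$. This is a closed relative of the spiral of Tsitsiklis and Van Roy (1997). It shows that weights with a fraction below $c$ need not exist. Section 5 shows that they are hard to find even when they do exist.

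### 3.2 The nearest gradient

If $Q$ is self-adjoint, then $Qe$ is the gradient of $\frac12\langle e,Qe\rangle$. The rotation index also measures how well such a gradient can imitate the Bellman error $Le$. The following identity is a form of the Kalman–Yakubovich–Popov lemma. We prove it by duality, in the spirit of Rantzer (1996).

**Lemma 1 (Duality)** *Over real self-adjoint $Q$,*
$$c(L)=\min_Q\|I-QL^{-1}\|.$$
*Every minimizer is positive definite. Enlargement does not change $c(L)$.*

**Proof** Since $\langle z,Qz\rangle$ is real,
$$|\mathrm{Im}\langle z,Lz\rangle|=|\mathrm{Im}\langle z,(I-QL^{-1})Lz\rangle|\le\|I-QL^{-1}\|\,\|z\|\,\|Lz\|.$$
Thus $c\le m$, where $m$ denotes the minimum.

For the converse, suppose $m>0$ and use orthonormal coordinates. The number $m$ is the distance from $I$ to a subspace, and the trace norm is dual to the operator norm. So there is a real matrix $Y$ of trace norm one with $\operatorname{tr}Y=m$ and $\operatorname{tr}(QL^{-1}Y)=0$ for all symmetric $Q$. Hence $W\doteq L^{-1}Y$ is antisymmetric and $H\doteq iW$ is Hermitian.

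Let $\Sigma\doteq(Y^\top Y)^{1/2}$. Then $\operatorname{tr}\Sigma=1$ and $\Sigma^2=HL^\top LH$. The matrices $\Sigma$ and $H$ have the same complex range, and we take inverses on that range. Diagonalize
$$\Sigma^{-1/2}H\Sigma^{-1/2}=\sum_jt_jx_jx_j^*,$$
with real $t_j$ and an orthonormal basis $x_j$ of the range. Put $z_j\doteq\Sigma^{1/2}x_j$. Then
$$\sum_jz_jz_j^*=\Sigma,\qquad\sum_jt_jz_jz_j^*=H,\qquad\sum_jt_j^2z_jz_j^*=H\Sigma^{-1}H.$$
The first identity gives $\sum_j\|z_j\|^2=1$. The third gives
$$\sum_jt_j^2\|Lz_j\|^2=\operatorname{tr}(\Sigma^{-1}HL^\top LH)=1.$$
The second, together with $\operatorname{tr}(LH)=im$, gives
$$m=\sum_jt_j\,\mathrm{Im}\langle z_j,Lz_j\rangle\le c\sum_j|t_j|\,\|z_j\|\,\|Lz_j\|\le c.$$

A minimizer satisfies $\langle Lx,Qx\rangle\ge(1-c)\|Lx\|^2$ for real $x$. Along any nonzero solution of $\dot x=-Lx$, the quantity $\langle x,Qx\rangle$ therefore decreases strictly. It tends to zero, so it was positive at the start.

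Finally, on an enlargement, placing $z$ in one copy shows that the index is at least $c$. Applying $Q$ to every copy shows that it is at most $c$. ■

## 4. Dynamic programming above the threshold

For a positive definite $Q$, define $U(\theta)\doteq\frac12\langle e_\theta,Qe_\theta\rangle$ and consider the iteration
$$\theta\leftarrow\theta-\alpha\nabla U(\theta)=\theta+\alpha\Phi_\theta^*Qe_\theta.\tag{5}$$
Each step uses one query. The choice $Q=I$ descends the value error, and $Q=L^*L$ gives residual gradient.

**Theorem 1 (Upper bound)** *Let $Q$ be positive definite with condition number $\kappa$, and let $r=\|I-QL^{-1}\|$. For a $K$-regular approximator, run (5) from $\theta=0$ with $\alpha=1/(2\|Q\|K^2\sqrt\kappa)$. Among the first $\lceil2\|Q\|^2\sqrt\kappa\,K^6/\varepsilon^2\rceil$ iterates, the one with the smallest gradient satisfies*
$$\mathrm{PBE}(\theta)\le r\,\mathrm{BE}(\theta)+\varepsilon.$$
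*With the $Q$ of Lemma 1, this holds with $r=c(L)$ on every enlargement, with the same step bound.*

**Proof** Write $\bar\delta_\theta=(I-QL^{-1})\bar\delta_\theta+Qe_\theta$ and project. The singular values of $\Phi_\theta$ are at least $1/K$, so
$$\mathrm{PBE}(\theta)\le r\,\mathrm{BE}(\theta)+\|\Pi_\theta Qe_\theta\|\le r\,\mathrm{BE}(\theta)+K|\nabla U(\theta)|.\tag{6}$$

A step $\Delta$ changes $e_\theta$ by a vector of norm at most $K|\Delta|$. That vector differs from $-\Phi_\theta\Delta$ by at most $K|\Delta|^2/2$. Expanding the quadratic form gives
$$U(\theta+\Delta)\le U(\theta)+\nabla U(\theta)^\top\Delta+\tfrac12\|Q\|\big(K\|e_\theta\|+K^2\big)|\Delta|^2.\tag{7}$$

If $U(\theta)\le U(0)$, then $\|e_\theta\|\le K\sqrt\kappa$. By (7) and induction, every step lowers $U$ by at least $\alpha|\nabla U|^2/2$. Since $U(0)\le\|Q\|K^2/2$, one of the first $T$ iterates has
$$|\nabla U|^2\le2\|Q\|^2\sqrt\kappa\,K^4/T.$$
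Substitute this in (6). ■

## 5. A lower bound for all algorithms

Theorem 1 uses nothing beyond gradient descent on a quadratic form. Our main result is that no other method reaches a smaller fraction efficiently.

**Theorem 2 (Lower bound)** *Fix a problem $(d,L)$ and a number $0\le r<c(L)$. There are $\eta>0$ and a polynomial $K(n)$ with the following property. On the $7n$-fold enlargement, with any rewards, there is a family of $K(n)$-regular approximators with $n$ weights such that:*

*(a) Each member has $\mathrm{BE}(0)\le1$ and equals $v_\pi$ at some weight vector.*

*(b) Outside a ball of polynomial radius, all members coincide with one affine approximator. There the expected TD update has negative inner product with $\theta$.*

*(c) Any randomized algorithm that finds $r$-accurate weights with probability at least $2/3$ for every member makes $2^{\Omega(n)}$ queries in the worst case.*

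*The same holds for any problem with the enlargement's states and weighting whose operator is within $\eta$ of the enlargement's in norm.*

*If the original problem and rewards are rational, then finding $r$-accurate weights on its enlargements is also PPAD-hard. Here the input is a polynomial-time program for a member and its derivatives.*

The idea is to give each weight two circles like that of Section 3.1, turning in opposite directions. The displacement of a Brouwer function decides which circle is switched on. We normalize the radii so that the full error $c$ remains until every coordinate of the displacement is small.

### 5.1 Brouwer functions

We use two published results, both built on a construction of Hirsch, Papadimitriou, and Vavasis (1989). There are absolute constants $\Lambda$ and $\varepsilon_0\in(0,1)$ for which the following task is hard. Given $f:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in the maximum norm, find $y$ with $|f(y)-y|_\infty\le\varepsilon_0$.

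- A randomized algorithm with success probability $2/3$ needs $2^{\Omega(n)}$ evaluations of $f$ (Babichenko 2016).
- If $f$ is given by a circuit, the task is PPAD-hard (Rubinstein 2015, Theorem 3 and Lemma 1 of the arXiv version).

Fix an even $C^3$ function $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Take it piecewise polynomial with rational coefficients. Define
$$\operatorname{clip}_R(t)\doteq\int_0^t\psi(s/R)\,ds.$$
This function is odd, nondecreasing, and bounded by $2R$. It equals $t$ on $[-R,R]$ and has zero derivative for $|t|\ge2R$.

**Lemma 2 (Gates)** *There are a polynomial $M(n)\ge1$ and a constant $r_0\in(0,1)$ such that each $f$ as above determines a $C^3$ map $a:\mathbb R^n\to\mathbb R^{2n}$, with components $a_{j\sigma}$ for $j\le n$ and $\sigma=\pm1$, having these properties:*

1. *$|a|\le1$, and the first three derivatives of $a$ have norm at most $M(n)$.*
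2. *At each point, at most one of $a_{j,+1}$ and $a_{j,-1}$ is nonzero. If $|y_j|\ge4$, then $\partial_ja(y)=0$ and $a_{j,-\operatorname{sign}y_j}(y)=0$.*
3. *From any $y$ with $|a(y)|<1$, a solution of the Brouwer task can be computed without evaluating $f$.*
4. *The map $a$ vanishes on a cube of half-width $r_0$ centered at a point of $[0,1]^n$.*
5. *Near any point, $a$ is given by an explicit formula in $O(n)$ values of $f$.*

**Proof** Extend $f$ to $\mathbb R^n$ by first moving its argument to the nearest point of the cube. This preserves the Lipschitz constant.

We smooth $f$ by the equiangle sampling idea of Chen, Deng, and Teng (2009). Choose a rational $w\in(0,\varepsilon_0/(16\Lambda)]$ and let $m=\lceil16n/\varepsilon_0\rceil$. For $k=0,\dots,m-1$, divide $\mathbb R^n$ into cells with walls at $y_j\in w(k/m+\mathbb Z)$. Let $y^{(k)}$ be the center of the cell containing $y$, and set
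$$F(y)\doteq\frac1m\sum_{k=0}^{m-1}f(y^{(k)})\prod_{j=1}^n\Big[1-\psi\big(4m\operatorname{dist}(y_j/w-k/m,\mathbb Z)\big)\Big].$$
Each product vanishes near the walls of its own grid. So $F$ is $C^3$, takes values in $[0,1]^n$, has polynomially bounded derivatives, and depends locally on at most $m$ values of $f$.

For each $j$, the bracket differs from one for at most one $k$. Hence at least $m-n$ of the products equal one, and
$$|F-f|_\infty\le\Lambda w+n/m\le\varepsilon_0/8.$$

Let $\bar y_j\doteq\operatorname{clip}_2(y_j)$ and $h(y)\doteq\bar y-F(\bar y)$. Define
$$b_{j\sigma}\doteq\begin{cases}1-\psi(4h_j/\varepsilon_0)&\text{if }\sigma h_j>0,\\0&\text{otherwise,}\end{cases}\qquad a\doteq\frac b{\sqrt{|b|^2+\psi(2|b|^2)}}.$$
The expression under the root is at least $1/2$, and properties 1 and 5 follow. If $|y_j|\ge4$, then $\bar y_j$ has zero derivative and $|\bar y_j|\ge2$, so $h_j$ has the sign of $y_j$. This gives property 2.

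If some $|h_j|\ge\varepsilon_0/2$, then $|b|\ge1$ and $|a|=1$. Thus $|a(y)|<1$ implies $|\bar y-f(\bar y)|_\infty<5\varepsilon_0/8$. The point of the cube nearest to $\bar y$ satisfies the same inequality, which gives property 3.

Finally, let $y^\circ$ be a fixed point of $f$ and put $r_0\doteq\varepsilon_0/(8(1+\Lambda))$. If $|y-y^\circ|_\infty\le r_0$, then $\bar y=y$ and $|h(y)|_\infty\le\varepsilon_0/4$. So $b=0$, which gives property 4. ■

### 5.2 The approximator

For a small $\eta>0$, to be fixed below, set
$$R\doteq\big\lceil\max\{M(n)\sqrt n/\eta,\ 4\pi/r_0\}\big\rceil,\qquad\tau\doteq\frac\eta{R\sqrt n},\qquad R_1\doteq\frac1{\eta\tau}.$$
Note that $R\sqrt n=\eta^2R_1$. From now on, constants in $O(\cdot)$ depend only on the original problem and on $\psi$.

Assign seven copies to each weight $\theta_j$. In three of them we use only multiples of the Perron vector. These form a *real block* $\mathbb R^3$, on which $L$ multiplies by $\ell$. The other four form two *complex blocks*, indexed by $\sigma=\pm1$.

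Take $z$ and $\omega$ from Section 3.1, and put
$$k_j\doteq\operatorname{clip}_R(\theta_j),\qquad p(t)\doteq\frac\omega\ell\big(\operatorname{arsinh}t+\operatorname{clip}_R(t)\big).$$
Define three maps, the first two into the real blocks and the third into the complex blocks:
$$\begin{aligned}
[u_0(\theta)]_j&\doteq\tau\,(\theta_j,\,0,\,0),\\
[u_1(\theta)]_j&\doteq\tau\,(-k_j,\ \sin k_j,\ 1-\cos k_j),\\
[u_2(\theta)]_{j\sigma}&\doteq a_{j\sigma}(4\theta/R)\,\exp\big(i\sigma p(\theta_j)\big)\,z.
\end{aligned}$$
The approximator is $v_\theta\doteq v_\pi-e_\theta$, where
$$e_\theta\doteq u_0+\chi\,(u_1+u_2),\qquad\chi(\theta)\doteq\psi(|\theta|^2/R_1^2).\tag{8}$$

Here $u_0$ is the linear part and $u_2$ carries the circles. The term $u_1$ lets the error vanish on a lattice without making the Jacobian singular. The use of circles that turn much faster than their radii change goes back to Nash (1954).

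**Lemma 3 (Regularity)** *For small enough $\eta$, the approximator (8) is $K(n)$-regular for a polynomial $K$, and it satisfies (a) and (b) of Theorem 2.*

**Proof** We have $\|u_1\|=O(\tau R\sqrt n)=O(\eta)$ and $\|u_2\|\le\|z\|$.

The first three derivatives of $u_0$, $u_1$, $\chi$, and $\theta\mapsto a(4\theta/R)$ have norm $O(1)$. Differentiating a phase factor in a direction $\xi$ multiplies its block by a scalar of size $O(|\xi_j|)$, and likewise for higher derivatives. So the first three derivatives of $u_2$, and hence those of $e_\theta$, have norm $O(1)$.

In real block $j$, the vector $(Du_0+\chi Du_1)\xi$ equals
$$\tau\xi_j\,(1-s_j,\ s_j\cos k_j,\ s_j\sin k_j),\qquad s_j\doteq\chi\,\psi(\theta_j/R)\in[0,1].$$
Its length is at least $\tau|\xi_j|/\sqrt2$. The only other contribution to the real blocks is $(D\chi\,\xi)u_1$, of norm $O(\eta|\xi|/R_1)=O(\eta^2\tau|\xi|)$. Hence $\|\Phi_\theta\xi\|\ge\tau|\xi|/2$, and $1/\tau$ is polynomial in $n$.

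At $\theta=0$ we have $e_0=u_2(0)$. So $\mathrm{VE}(0)\le\|z\|$ and $\mathrm{BE}(0)=|a(0)|\le1$.

Let $y^\circ$ be the center of the cube in Lemma 2. Choose $\theta^\circ\in(2\pi\mathbb Z)^n$ with $|\theta^\circ-Ry^\circ/4|_\infty\le\pi$. Then $4\theta^\circ/R$ lies in that cube, so $u_2=0$. Also $|\theta^\circ|_\infty\le R$, so $\chi=1$, $k_j=\theta^\circ_j$, and $u_0+u_1=0$. Thus $v_{\theta^\circ}=v_\pi$.

For $|\theta|\ge\sqrt2R_1$ we have $e_\theta=u_0$, and the expected TD update is $-\ell\tau^2\theta$. ■

### 5.3 The error away from solutions

**Lemma 4 (Persistent error)** *For small enough $\eta$, if $|a(4\theta/R)|=1$, then*
$$\mathrm{PBE}(\theta)\ge\big(c-O(\eta)\big)\max\{1,\mathrm{BE}(\theta)\}.$$

**Proof** We exhibit a tangent vector whose cosine with $\bar\delta_\theta$ is at least $c-O(\eta)$, and we show that $\mathrm{BE}(\theta)\ge1-O(\eta)$.

Let $\sigma_j$ be the sign for which $a_{j\sigma}(4\theta/R)\ne0$. If there is none, let $\sigma_j$ be the sign of $\theta_j$, with either choice at zero. By property 2, $\sigma_j=\operatorname{sign}\theta_j$ whenever $|\theta_j|\ge R$. Define
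$$\xi_j\doteq\frac{\sigma_j\,\ell}{(1+\theta_j^2)^{-1/2}+\psi(\theta_j/R)},\qquad\text{so that}\quad p'(\theta_j)\,\xi_j=\sigma_j\omega.$$
Three bounds follow directly:

- if $|\theta_j|\le R$, then $|\xi_j|\le1$;
- if $|\theta_j|\le2R$, then $|\xi_j|\le3R$;
- if $|\theta_j|\ge2R$, then $|\xi_j-\ell\theta_j|\le1$.

In particular $|\xi-\ell\theta|\le5R\sqrt n$. Only coordinates with $|\theta_j|<2R$ contribute to $Du_1\xi$. Therefore
$$Du_0\,\xi=\ell u_0+O(\eta),\qquad Du_1\,\xi=O(\eta).\tag{9}$$

In $Du_2\,\xi$, differentiating the phase multiplies each nonzero block by $i\sigma_j\,p'(\theta_j)\xi_j=i\omega$. By property 2, differentiating the gates involves only coordinates with $|\theta_j|<R$. That contribution has norm at most $4M(n)\sqrt n\,\|z\|/R$. Hence
$$Du_2\,\xi=i\omega u_2+O(\eta).\tag{10}$$

Let $t\doteq De_\theta\,\xi$, which lies in the tangent space. Let $A\doteq\|\ell u_0\|=\ell\tau|\theta|$.

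*Case $|\theta|\le R_1$.* Here $\chi=1$ and $D\chi=0$. By (9) and (10),
$$t=\ell u_0+i\omega u_2+O(\eta),\qquad\bar\delta_\theta=\ell u_0+Lu_2+O(\eta).$$
By (4) and $|a|=1$, the two leading vectors have squared norms $A^2+c^2$ and $A^2+1$. Their real inner product is $A^2+c^2$. Their cosine is therefore
$$\sqrt{\frac{A^2+c^2}{A^2+1}}\ \ge\ c.$$
Both have norm at least $c>0$, so the remainders change the cosine by $O(\eta)$. Also $\mathrm{BE}(\theta)\ge1-O(\eta)$.

*Case $|\theta|>R_1$.* Here $A\ge\ell/\eta$. Wherever $D\chi\ne0$, we have $|D\chi|=O(1/R_1)$ and $|\xi|=O(R_1)$. So the cutoff contributes $O(1)$ to $t$. By (9) and (10), both $t$ and $\bar\delta_\theta$ equal $\ell u_0+O(1)$. Their cosine is $1-O(\eta)$, and $\mathrm{BE}(\theta)\ge1$. ■

**Proof of Theorem 2** Fix a rational $\eta$ small enough that Lemmas 3 and 4 hold, with $c-O(\eta)>r$. Lemma 3 gives (a) and (b).

By Lemma 4, every $r$-accurate $\theta$ has $|a(4\theta/R)|<1$. By property 3, it yields a solution of the Brouwer task. By property 5, each query can be answered with $O(n)$ evaluations of $f$. Babichenko's bound now gives (c).

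For a rational problem, $\ell$, the Perron vector, $z$, and $\omega$ can be chosen algebraic, and they do not depend on $n$. Formula (8) then turns a circuit for $f$ into a program for $v_\theta$ and its derivatives. The program runs in time polynomial in the circuit size, the length of $\theta$, and the number of bits requested. Rubinstein's theorem gives PPAD-hardness.

Finally, perturb the operator by at most $\eta$, and keep (8) with the perturbed problem's $v_\pi$. The tangent spaces are unchanged. The Bellman error changes by at most $\eta\|e_\theta\|\le\eta\|L^{-1}\|\,\|\bar\delta_\theta\|$, so Lemma 4 persists. Property (b) persists for $\eta<\ell$. Dividing $e_\theta$ by $1+\eta\|z\|$ restores $\mathrm{BE}(0)\le1$, at a further cost of $O(\eta)$. Decreasing $\eta$ if necessary completes the proof. ■

## 6. On-policy and off-policy thresholds

We now return to the operator (2). Fix $\gamma\in(0,1)$, $\lambda\in[0,1)$, and $\bar\rho\ge1$. Consider all finite MDPs with an ergodic behavior policy $\mu$, weighted by its stationary distribution, in which $\pi(s,a)\le\bar\rho\,\mu(s,a)$. The on-policy case is $\bar\rho=1$. Define
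$$g\doteq\gamma\sqrt{\bar\rho},\qquad c^\star\doteq\begin{cases}\dfrac{g(1-\lambda)}{1-g^2\lambda}&\text{if }g<1,\\[2mm]1&\text{if }g\ge1.\end{cases}$$

**Theorem 3 (Worst-case threshold)**

*(i) If $g<1$, then on every such MDP and for every $K$-regular approximator, gradient descent on either $\mathrm{BE}^2$ or $\mathrm{VE}^2$, with the step size of Theorem 1, reaches $\mathrm{PBE}\le c^\star\,\mathrm{BE}+\varepsilon$ in $O(K^6/\varepsilon^2)$ steps. The constant depends only on $g$ and $\lambda$.*

*(ii) For every $0\le r<c^\star$, the class contains MDPs with $O(n)$ states on which conclusions (a)–(c) of Theorem 2 hold.*

**Proof** (i) By Jensen's inequality and stationarity,
$$\|Px\|^2\le\sum_{s,s'}d(s)P(s,s')|x(s')|^2\le\bar\rho\sum_{s,s'}d(s)P_\mu(s,s')|x(s')|^2=\bar\rho\,\|x\|^2.$$
Thus $\|\gamma P\|\le g$. We have $L=\varphi(\gamma P)$, where $\varphi(\zeta)\doteq(1-\zeta)/(1-\lambda\zeta)$.

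The function $\varphi$ maps the disk $|\zeta|\le g$ onto the disk with real diameter $[\varphi(g),\varphi(-g)]$. Call its center $m_1$. The ratio of its radius to its center is
$$\frac{\varphi(-g)-\varphi(g)}{\varphi(-g)+\varphi(g)}=c^\star.$$
Likewise, $1/\varphi$ maps $|\zeta|\le g$ onto a disk with some center $m_2>0$ and the same ratio.

Von Neumann's (1951) inequality states that $\|q(X)\|\le\max_{|\zeta|\le g}|q(\zeta)|$ whenever $\|X\|\le g$ and $q$ is rational with no pole in that disk. It gives
$$\|I-L/m_1\|\le c^\star,\qquad\|I-L^{-1}/m_2\|\le c^\star.\tag{11}$$
Apply Theorem 1 with $Q=L^*L/m_1$ or with $Q=I/m_2$. By (11), their norms and condition numbers are bounded in terms of $g$ and $\lambda$.

(ii) Take states $0,\dots,m-1$, zero rewards, and two actions. One action advances to $s+1$ modulo $m$, and the other returns to $0$. The target policy always advances. The behavior policy advances with probability $1/\bar\rho$, so $d(s)$ is proportional to $\bar\rho^{-s}$.

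Choose a complex $\zeta$ with $\gamma\le|\zeta|\le g$ and $|\zeta|<1$, and let $x(s)\doteq(\zeta/\gamma)^s$. The function $\gamma Px-\zeta x$ vanishes except at state $m-1$, where its modulus is at most $2|x(m-1)|$. The numbers $d(s)|x(s)|^2$ are nonincreasing in $s$. Hence
$$\|\gamma Px-\zeta x\|\le2\|x\|/\sqrt m.$$

Test (3) with $z=(I-\gamma\lambda P)x$, for which $Lz=(I-\gamma P)x$. As $m\to\infty$, the ratio tends to $|\sin\arg\varphi(\zeta)|$. By the disk calculation above, the maximum of this over $|\zeta|=g'$ is $g'(1-\lambda)/(1-g'^2\lambda)$. Take $g'=g$ if $g<1$, and let $g'$ approach one otherwise. In both cases some fixed $m$ has $c(L)>r$.

Form the $7n$-fold enlargement. With a small probability $\nu$ at each step, and regardless of the action, redraw the whole state from its weighting. The resulting MDP is ergodic and has the same stationary distribution and importance sampling ratios. Its transition operator has changed by at most $\nu(\sqrt{\bar\rho}+1)$. The norm of $(I-\gamma\lambda P)^{-1}$ on the enlargement does not depend on $n$, so $L$ has changed by $O(\nu)$ uniformly in $n$. Theorem 2 applies for a small fixed $\nu$. ■

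Residual gradient with this step size never increases the BE, so the theorem also has an absolute form. Consider one-step on-policy problems scaled so that $\mathrm{BE}(0)\le1$. Residual gradient reaches $\mathrm{PBE}\le\gamma+\varepsilon$ in polynomially many steps. Reaching $\mathrm{PBE}\le\gamma-\varepsilon$ can take exponentially many queries, even when the minimum is zero.

### 6.1 Learning from data

The worst-case threshold can be attained without a model. Suppose each step supplies an independent trajectory of length $H$ that starts at $S_0\sim d$ and follows $\mu$. With $\rho_t\doteq\pi(S_t,A_t)/\mu(S_t,A_t)$, form the per-decision return of Precup, Sutton, and Singh (2000), and regress on it:
$$G\doteq\sum_{t<H}\gamma^t\rho_0\cdots\rho_t\,R_{t+1},\qquad\theta\leftarrow\theta+\alpha\big(G-v_\theta(S_0)\big)\nabla v_\theta(S_0).\tag{12}$$

**Corollary 1 (Monte Carlo regression)** *In the setting of Theorem 3(i), suppose also that the rewards and all $|\nabla v_\theta(s)|$ are bounded by $K$. There are $\alpha$, $H$, and $T$, with $H$ and $T$ polynomial in $K$ and $1/\varepsilon$, such that a uniformly random one of the first $T$ iterates of (12), started at zero, satisfies $\mathrm{PBE}\le c^\star\,\mathrm{BE}+\varepsilon$ with probability at least $0.9$. The polynomials depend on $\gamma$, $\lambda$, and $\bar\rho$.*

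**Proof** We use the argument of Ghadimi and Lan (2013) with a stopping time. Let $\bar v(s)\doteq\mathbb E[G\mid S_0=s]$, so that $\|\bar v-v_\pi\|\le K\gamma^H/(1-\gamma)$. Since $\mathbb E[(\rho_0\cdots\rho_t)^2]\le\bar\rho^{\,t+1}$, we have $\mathbb E[G^2]\le K^2\bar\rho/(1-g)^2$.

Put $U\doteq\frac12\|\bar v-v_\theta\|^2$. The increment in (12) has mean $-\alpha\nabla U$ and second moment at most $\alpha^2K^2(2U+\mathbb E[G^2])$. Choose $M_1\ge20(U(0)+1)$, polynomial in $K$. By (7), with $\bar v$ in place of $v_\pi$, there is a polynomial $M_2$ such that
$$\mathbb E[U(\theta_{t+1})\mid\theta_t]\le U(\theta_t)-\alpha|\nabla U(\theta_t)|^2+\alpha^2M_2\qquad\text{whenever }U(\theta_t)\le M_1.$$

Take $\alpha=(M_2T)^{-1/2}$. Let $T'$ be the smaller of $T$ and the first time at which $U>M_1$. Summing gives
$$\mathbb E\,U(\theta_{T'})+\alpha\,\mathbb E\sum_{t<T'}|\nabla U(\theta_t)|^2\le M_1/20.$$
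Apply Markov's inequality to each of the two terms. With probability at least $0.9$, the random iterate has $|\nabla U|^2\le M_1\sqrt{M_2/T}$.

Finally, $\|\Pi_\theta e_\theta\|\le K|\nabla U|+\|\bar v-v_\pi\|$. The first inequality of (6), with $Q=I/m_2$, completes the proof. ■

## 7. A counterexample for nonlinear gradient TD

In the interior of its constraint set, nonlinear gradient TD tracks the differential equation $\dot\theta=-\frac12\nabla\mathrm{PBE}^2$. This equation need not attain the threshold, even when $c(L)=0$.

**Proposition 1 (Stable points with nearly full error)** *For every problem and every $x\in(0,1)$, the two-fold enlargement has a one-weight approximator, $K$-regular for some $K$, with the following properties. It has $\mathrm{BE}\le1$ everywhere, it represents $v_\pi$ exactly, and the gradient-TD equation has an asymptotically stable equilibrium with $\mathrm{PBE}=x$.*

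**Proof** Work in the plane spanned by the Perron vectors of the two copies. Choose $y>0$ with $x^2+y^2<1$. For $\theta$ near zero, let
$$u(\theta)\doteq\Big(x+\theta,\ \ y-\frac{\theta^2}{2y}+\frac{x\theta^3}{3y^3}\Big).$$
Extend a short piece of this arc to a smooth periodic curve with nonzero velocity that stays in the unit disk and passes through the origin. Set $e_\theta=u(\theta)/\ell$, so that $\bar\delta_\theta=u(\theta)$.

Near zero, $u^\top u'=x(1+\theta^2/y^2)+O(\theta^3)$ and $|u'|^2=1+\theta^2/y^2+O(\theta^3)$. Therefore
$$\mathrm{PBE}(\theta)^2=\frac{(u^\top u')^2}{|u'|^2}=x^2\Big(1+\frac{\theta^2}{y^2}\Big)+O(\theta^3),$$
which has a nondegenerate minimum at zero. ■

## 8. Earlier approaches to nonlinear TD learning

Maei et al. (2009) introduced the tangent-plane PBE and proved convergence to its stationary points. Later work gave finite-time rates for reaching approximately stationary points (e.g., Wang, Zou & Zhou 2021). These results bound the gradient of the objective. Theorem 2 limits what can be guaranteed about its value.

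Another line of work studies the TD update itself. Tsitsiklis and Van Roy (1997) showed that it can diverge on-policy. Ollivier (2018) observed that it is gradient descent on reversible chains, which is the case $c(L)=0$, $Q=L$ of Theorem 1. The closest work to ours is that of Brandfonbrener and Bruna (2020). They build divergent approximators from nonreal eigenvalues, and they use a reversibility coefficient to give a sufficient condition for convergence of overparameterized TD. The rotation index is a different measure of irreversibility. It gives matching upper and lower bounds, and the lower bound covers every algorithm.

Scherrer (2010) compared TD and Bellman-residual solutions for linear approximators. Kane et al. (2022) proved computational hardness for control with linearly representable optimal values, whereas our policy is fixed and our MDP is known. The use of smoothed Brouwer functions to separate a nongradient problem from minimization follows Daskalakis, Skoulakis, and Zampetakis (2021), who treated min-max optimization. The gated circles are what turn such a reduction into an exact constant.

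## 9. Discussion

The rotation index answers three questions about a problem. It is the relative distance from the Bellman error to the gradient of a quadratic objective. It is the largest fraction of that error that a regular approximator can keep in its tangent plane at all weights while the error stays bounded away from zero. It is also the point at which the query cost of reducing the PBE changes from polynomial to exponential. The convergence theorem of GDA therefore cannot be upgraded to an efficient guarantee of zero PBE for general smooth approximators, whatever changes are made to the algorithm.

These are worst-case statements. The hard approximators are specially constructed, and the theorems do not locate the threshold for any particular neural architecture. Their conditioning is polynomial in $n$ rather than constant. The optimal $Q$ for an individual MDP is computed from a model, and Corollary 1 attains only the worst-case threshold, using independent trajectories. Whether a model-free method of linear complexity can attain $c(L)$ on each MDP remains open.

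## References

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM 63*(4).

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. In *Proceedings of the 12th International Conference on Machine Learning*, pp. 30–37.

Brandfonbrener, D., Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. In *International Conference on Learning Representations*. arXiv:1905.12185.

Chen, X., Deng, X., Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM 56*(3).

Daskalakis, C., Skoulakis, S., Zampetakis, M. (2021). The complexity of constrained min-max optimization. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

GDA (undated). Gradient-descent algorithms for approximate policy evaluation by dynamic programming and temporal-difference learning. Unsigned manuscript.

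Ghadimi, S., Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization 23*:2341–2368.

Hirsch, M. D., Papadimitriou, C. H., Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity 5*:379–416.

Kane, D., Liu, S., Lovett, S., Mahajan, G. (2022). Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.

Maei, H. R., Szepesvári, Cs., Bhatnagar, S., Precup, D., Silver, D., Sutton, R. S. (2009). Convergent temporal-difference learning with arbitrary smooth function approximation. In *Advances in Neural Information Processing Systems 22*.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics 60*:383–396.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Precup, D., Sutton, R. S., Singh, S. (2000). Eligibility traces for off-policy policy evaluation. In *Proceedings of the 17th International Conference on Machine Learning*, pp. 759–766.

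Rantzer, A. (1996). On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters 28*:7–10.

Rubinstein, A. (2015). Inapproximability of Nash equilibrium. In *Proceedings of the 47th ACM Symposium on Theory of Computing*. arXiv:1405.3322.

Scherrer, B. (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. In *Proceedings of the 27th International Conference on Machine Learning*, pp. 959–966.

Tsitsiklis, J. N., Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control 42*:674–690.

von Neumann, J. (1951). Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Mathematische Nachrichten 4*:258–281.

Wang, Y., Zou, S., Zhou, Y. (2021). Non-asymptotic analysis for two time-scale TDC with general smooth function approximation. In *Advances in Neural Information Processing Systems 34*.
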